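# NEWPORT: a Round-by-Round Risk-Limiting Audit for Arbitrary Assertions

Claude

*Autonomous unpublished manuscript*

## Abstract

The PROVIDENCE risk-limiting audit (RLA) saves ballots by using a ratio of binomial tails, and it remains valid when round sizes are chosen adaptively. Its guarantee is for ballots with two possible values. We present NEWPORT, a tail-ratio audit for any assertion that a mean of nonnegative ballot values exceeds a threshold. This includes comparison audits and score-based voting rules. We prove that NEWPORT is risk-limiting for every incorrect outcome, against an adversary who chooses each round's size and bet after seeing the earlier rounds.

NEWPORT is exactly PROVIDENCE on two-valued ballots, and exactly the betting audit when rounds have size one. It does not use selection order, and on every sample it stops no later than the end-of-round betting audit. Among audits with this last property, its first-round stopping probability is asymptotically optimal. At risk limit 0.1 and stopping probability 0.9, its first round is asymptotically 52% smaller than that of end-of-round betting and 29% smaller than that of selection-ordered betting, with the same bet. We also give a version for stratified Bernoulli sampling without replacement.

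## 1 Introduction

A risk-limiting audit examines randomly chosen paper ballots until it either confirms the announced outcome or calls for a hand count. An incorrect outcome is confirmed with probability at most the risk limit $\alpha$. Retrieving ballots takes coordination, so they are drawn in large rounds. An audit designed for rounds can be much cheaper than one designed for single draws.

Broadrick, Vora and Zagórski [2] proved that one such audit, PROVIDENCE, is risk-limiting for a two-candidate ballot polling contest. We extend their theorem to all assertions of the SHANGRLA framework [17], without changing their stopping rule where it already applies.

### 1.1 Background

SHANGRLA reduces the correctness of an outcome to finitely many *assertions*. Each assigns a nonnegative value to every ballot and claims that the mean value exceeds a threshold, which we scale to 1. In a two-candidate contest, a vote for the announced winner has value 2, a vote for the loser has value 0, and an irrelevant ballot has value 1. Comparison audits and Borda counts produce many other values.

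General assertions are tested with betting products, as in RiLACS [21] and ALPHA [18], which extend BRAVO [9]. When ballots are drawn in rounds, the product can be checked at the end of each round (EoR), or after each ballot in selection order (SO). The first choice is wasteful, and the second requires that the order be tracked.

For two-valued ballots, MINERVA [22] improves on both by replacing the likelihood ratio with a ratio of tails. PROVIDENCE keeps this advantage and allows adaptive round sizes.

### 1.2 Open Questions in the Literature

To our knowledge, no tail-ratio audit is known for general assertions. With two values, a tie determines the distribution of the sample, and its tails are binomial. With more values there is a whole family of tied distributions, with different variances, and it is unclear whose tails should be used.

It is not enough to have a good test for a single round. When PROVIDENCE does not stop, it carries the *entire* BRAVO product into the next round. This is why it never loses to EoR BRAVO. We ask whether a general audit can take the benefit of a tail ratio in every round and still carry the entire betting product forward.

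### 1.3 Our Contributions

We answer this question with NEWPORT, and prove the following.

1. NEWPORT is an RLA for every assertion and every incorrect outcome, with adversarial round sizes and bets (Theorem 2). The theorem of [2] is a special case.
2. It stops whenever the EoR betting audit does (Lemma 5).
3. Its guarantee is tight to within one fictitious ballot per round, at every nondegenerate tied election (Theorem 3).
4. Its first-round stopping probability is asymptotically optimal among audits with the same guarantees (Theorem 4).
5. A version of it is risk-limiting when ballots are drawn without replacement, with a different sampling rate in each county (Theorem 5).

### 1.4 Organization

Section 2 reviews earlier work and the model. Section 3 defines NEWPORT and gives its main properties. Section 4 treats sampling without replacement, Section 5 compares round sizes, and Section 6 concludes. Appendix A contains the remaining proofs.

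## 2 Related work

The closest audit is PROVIDENCE [2]. The closest statistical result concerns a test proposed by Gaffke [6], which adjoins a zero to a nonnegative sample and averages with random exponential weights. Vlassis and Thomas [20] proved Gaffke's conjecture that this gives a valid fixed-sample $p$-value. Ming et al. [12] established its asymptotic efficiency and showed that it can be improved. Further fixed-sample results appear in [23] and, for finite populations, in [14].

Gaffke's $p$-value is the denominator of our tail ratio. We also borrow the outline of the argument of Vlassis and Thomas: reduce to two-point distributions, and build measures on chains by inserting one variable at a time. Their theorem bounds one probability from above. A tail ratio requires us to bound a second probability from below at the same time, and we do this with an exact decomposition into chains. The chain weights are B-spline values [4], and identity (6) below is a form of Marsden's identity [10].

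Passing a conditional risk budget between rounds is the conditional error principle of adaptive trial design [1, 13]. That principle can combine Gaffke $p$-values from successive rounds, but it does not by itself allow the betting product to be kept.

Fischer and Ramdas [5] recover the overshoot of a product by multiplying it by a boosting factor. No factor above 1 is available for our null hypothesis, which includes the election whose values all equal 1. Koning and van Meer [8] turn a planned fixed-sample test into a sequential one. Martinez-Taboada and Ramdas [11] attain Gaussian efficiency by betting, using the order of the observations.

We now give the model, which is drawn from [2, 17, 21]. An outcome is confirmed only when all of its assertions are confirmed, so it suffices to consider one assertion. The null hypothesis $H_0$ is that the mean value is at most 1. An election is *tied* if the mean equals 1. Except in Section 4, ballots are drawn with replacement. Throughout, $0<\alpha<1$.

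**Definition 1 (Strategy-proof $\alpha$-RLA).** An audit is a strategy-proof $\alpha$-RLA if it outputs *Correct* with probability at most $\alpha$, for every distribution of values in $H_0$ and every way of choosing each round size from the earlier rounds.

**Definition 2 (Betting audits).** Before round $j$, choose a *bet* $\lambda_j\in(0,1)$. A ballot of value $x$ has *payoff* $\lambda_j(x-1)$. Let $y^{(j)}$ be the list of payoffs in round $j$, and put
$$
\sigma(y)=\prod_i(1+y_i),\qquad S_0=1,\qquad S_j=S_{j-1}\,\sigma(y^{(j)}).
$$
EoR betting stops when $S_j\ge1/\alpha$. SO betting checks the same threshold after every ballot.

For two-valued ballots, let $0<p_0<p_a<1$ be the winner's share under the null and announced tallies. Suppose round $j$ has $n$ ballots, of which $k$ are for the winner. PROVIDENCE stops when
$$
S_{j-1}\cdot\frac{\Pr[\mathrm{Bin}(n,p_a)\ge k]}{\Pr[\mathrm{Bin}(n,p_0)\ge k]}\ge\frac1\alpha, \tag{1}
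$$
where $S_{j-1}$ is the likelihood ratio of the earlier rounds.

**Theorem 1 (Broadrick, Vora and Zagórski [2]).** *If the winner's share is $p_0$, PROVIDENCE stops with probability at most $\alpha$, even if round sizes depend on earlier samples.*

## 3 NEWPORT

### 3.1 Definition

Let $E_1,E_2,\dots$ be independent exponential variables of mean 1. They serve only to define the statistic; the stopping rule is deterministic. For a finite list $w$ of reals and a real $t$, put
$$
W(w)=\sum_i w_iE_i,\qquad Q_t(w)=\Pr[t+W(w)\le0].
$$
We write $(v,s)$ for the list $v$ with $s$ appended.

**Definition 3 (Tail ratio).** For a list $w$ with entries greater than $-1$, let $w^*$ have entries $w_i/(1+w_i)$. If $w$ has a negative entry, its tail ratio is
$$
R_t(w)=\frac{Q_t(w^*)}{Q_t(w)}.
$$
The shift $t$ is needed only for Section 4, and we omit it when it is 0.

**Definition 4 (NEWPORT).** At the end of round $j$, compute
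$$
\omega_j=S_{j-1}\cdot R\big(y^{(j)},-\lambda_j\big).
$$
Output *Correct* if $\omega_j\ge1/\alpha$, and *Undetermined* otherwise.

The appended entry $-\lambda_j$ is the payoff of a *fictitious ballot* of value 0. It is not carried into $S_j$. Neither the order of the list nor its zero entries affect $\sigma$, $Q$ or $R$.

For $a,b>0$, the variable $bE_1-aE_2$ is distributed as $-aE_1$ with probability $a/(a+b)$, and as $bE_1$ otherwise. Hence
$$
Q(v,-a,b)=\frac{a\,Q(v,-a)+b\,Q(v,b)}{a+b}.
$$
This recursion computes the statistic for a round of $n$ ballots in $O(n^2)$ arithmetic operations. For example, values $(3,3,\frac12)$ with bet $\frac12$ give $\sigma=3$ and tail ratio $132/41$.

**Lemma 1.**
*(a) Give the winner's ballots value $1/p_0$ and the loser's value 0, and use the bet $\lambda=(p_a-p_0)/(1-p_0)$. Then NEWPORT is PROVIDENCE.*

*(b) If all rounds have size one, NEWPORT is the betting audit.*

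*Proof.* Appendix A. ∎

### 3.2 Risk-Limiting Property: Proof

**Theorem 2.** *Suppose that, given the earlier rounds, the values in each round are independent and nonnegative, and each has finitely many possible values and mean at most 1. The round size, the bet and the distributions of the individual values may all depend on the earlier rounds. Then NEWPORT outputs Correct with probability at most $\alpha$.*

We use two lemmas, proved in Appendix A. The first relates the two tails.

**Lemma 2.** *Let the entries of $(v,s)$ be greater than $-1$, and let $Z=t+W(v)$. Then*
$$
Q_t\big((v,s)^*\big)=e^t\sigma(v)\Big(Q_t(v,s)+\mathbb E\,(e^{-Z}-1)^+\Big). \tag{2}
$$
*Consequently, on lists with a negative entry, $R_t$ is nondecreasing in each entry, and $R_t(v,s)\ge e^t\sigma(v)$.*

The second replaces a product distribution by distributions on totally ordered sets, where tails make sense. Fix $a_i\in(0,1)$ and $b_i>0$ for $1\le i\le n$. Raising the coordinates one at a time gives the *chain*
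$$
s_k=(b_1,\dots,b_k,-a_{k+1},\dots,-a_n),\qquad 0\le k\le n.
$$
For $1\le k\le n$, the lists $(s_k,-a_k)$ and $(s_{k-1},b_k)$ have the same entries. Call this list $w_k$, and put
$$
T_k=Q(w_k),\qquad T_k^*=Q(w_k^*),\qquad T_0=T_0^*=1,\qquad T_{n+1}=T_{n+1}^*=0.
$$
The *chain law* gives mass $T_k-T_{k+1}$ to $s_k$. Each of the $n!$ orders of raising the coordinates defines a chain law in the same way.

**Lemma 3.**
*(a) A chain law is a probability distribution, and*
$$
(T_k-T_{k+1})\,\sigma(s_k)=T_k^*-T_{k+1}^*\qquad(0\le k\le n). \tag{3}
$$

*(b) If $Y_i\in\{-a_i,b_i\}$ are independent with mean zero, then the law of $(Y_1,\dots,Y_n)$ is a mixture of chain laws.*

These give the inequality for one round. In it, $\beta$ is the risk still available. Stopping is charged 1, and continuing is charged the new budget $\beta\sigma$.

**Lemma 4.** *Let $0<c<1$ and $\beta>0$, and define*
$$
\varphi_\beta(y)=\begin{cases}1&\text{if }\beta R(y,-c)\ge1,\\ \beta\sigma(y)&\text{otherwise.}\end{cases}
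$$
*If $Y_1,\dots,Y_n$ are independent and finitely valued, with $Y_i\ge-c$ and $\mathbb EY_i\le0$, then $\mathbb E\varphi_\beta(Y)\le\beta$.*

*Proof.* By Lemma 2, $R(y,-c)$ is nondecreasing in $y$ and is at least $\sigma(y)$. So $\beta\sigma(y)<1$ in the second case, and $\varphi_\beta$ is nondecreasing in each coordinate. Replacing $Y_i$ by $Y_i-\mathbb EY_i$, we may assume that every mean is zero.

A mean-zero variable $X$ with mass function $f$ is a mixture of the constant 0 and of mean-zero laws on pairs $\{-a,b\}$ from its support. The constant has weight $f(0)$, and the pair has weight $(a+b)f(-a)f(b)/\mathbb EX^+$. Condition on these choices for each $Y_i$, and delete the zero coordinates. By Lemma 3(b), it suffices to prove the bound under a chain law with all $a_i\le c$.

Let $k$ be the least index with $\beta R(s_k,-c)\ge1$, and let $k=n+1$ if there is none. By monotonicity and (3),
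$$
\mathbb E\varphi_\beta=T_k+\beta\sum_{i<k}(T_i-T_{i+1})\sigma(s_i)=\beta+(T_k-\beta T_k^*).
$$
The last term is zero if $k=n+1$. If $k=0$, then $R(s_0,-c)=1$, so $\beta\ge1$ and the term is nonpositive. Otherwise, Lemma 2 gives
$$
\frac{T_k^*}{T_k}=R(s_k,-a_k)\ge R(s_k,-c)\ge\frac1\beta,
$$
and the term is again nonpositive. ∎

*Proof of Theorem 2.* Let $M_j=1$ if the audit has output *Correct* by round $j$, and let $M_j=\alpha S_j$ otherwise. If the audit is abandoned for a hand count, hold $M_j$ fixed from then on.

Whenever round $j$ takes place, $M_j=\varphi_\beta(y^{(j)})$, with $\beta=M_{j-1}$ and $c=\lambda_j$. Given the earlier rounds, the payoffs satisfy the hypotheses of Lemma 4. Thus $\mathbb EM_j\le\mathbb EM_{j-1}$, and
$$
\Pr[\textit{Correct}\text{ by round }j]\le\mathbb EM_j\le M_0=\alpha.
$$
Let $j\to\infty$. ∎

### 3.3 Resistance to an adversary choosing round sizes and bets

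Theorem 2 says in particular that NEWPORT is a strategy-proof $\alpha$-RLA for every assertion. No upper bound on the values is needed.

With Lemma 1(a), it gives Theorem 1 for every winner's share $p\le p_0$, without a separate argument that the tie is the worst case. It also lets officials revise the bet between rounds, for example when a comparison audit finds more errors than expected.

As with PROVIDENCE, the choices for a round must be made before any of its ballots are seen.

### 3.4 Efficiency

**Lemma 5.** *For all round sizes, bets and samples, $\omega_j\ge S_j$. The inequality is strict if round $j$ contains a value below 1.*

*Proof.* Apply (2) with $v=y^{(j)}$ and $s=-\lambda_j$. The expectation in (2) is positive exactly when $v$ has a negative entry. ∎

One might expect a rule that is valid for all tied distributions to waste much of the risk limit on most of them. The next theorem shows that the slack is confined to the fictitious ballot.

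Suppose that values lie in $[0,u]$, with $u>1$. Let NEWPORT$^+$ give the fictitious ballot value $u$ in place of 0. In a round with no negative payoff, it uses $\sigma(y)$ as its ratio, as NEWPORT does.

**Theorem 3.** *Fix the bet. Take any tied election whose values are not all 1, and any round-size strategy that continues until the audit stops. Then*
$$
\Pr[\text{NEWPORT stops}]\ \le\ \alpha\ \le\ \Pr[\text{NEWPORT}^+\text{ stops}].
$$

*Proof.* Appendix A. ∎

We next consider correct outcomes with narrow margins. Take a sequence of elections with values $X\in[0,u]$, where $u$ is fixed. Write
$$
\delta=\mathbb EX-1>0,\qquad V=\mathbb E(X-1)^2.
$$
Use the bet that maximizes the expected logarithmic growth of the product (the Kelly bet [7]). We assume that it lies in $(0,1)$, so that
$$
\mathbb E\,\frac{X-1}{1+\lambda(X-1)}=0, \tag{4}
$$
and that $\lambda\to0$ along the sequence. Let $\Phi$ be the standard normal distribution function.

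**Theorem 4.** *Let the first round size $n$ satisfy $n\delta^2/V\to\theta^2$, where $0<\theta<\infty$. Let $p\in(0,1)$ be the unique solution of*
$$
\theta=\Phi^{-1}(p)-\Phi^{-1}(\alpha p). \tag{5}
$$

*(a) The probability that NEWPORT stops in the first round tends to $p$.*

*(b) Consider any sequence of strategy-proof $\alpha$-RLAs that always stop no later than EoR betting with bet $\lambda$. The limit superior of their first-round stopping probabilities is at most $p$. This holds even if they use selection order and randomization, and are designed with knowledge of the distribution of $X$.*

*Proof.* Appendix A. ∎

Both NEWPORT and SO betting belong to the class in (b). The class excludes a test that spends the whole risk limit on its first round, since such a test could never confirm an outcome afterwards.

## 4 Sampling without replacement

We now use Bernoulli sampling [15], in which ballots are selected by independent coin tosses. Counties may use different rates, and the null hypothesis constrains only the overall mean. Values lie in $[0,u]$, with $u>1$.

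**Definition 5 (Bernoulli NEWPORT).** Before round $j$, choose a rate $\pi_i\in(0,1]$ for each ballot $i$ not yet drawn. Also choose $\eta>0$ with $(1-\pi_i)e^\eta<1$ for all these ballots, and put
$$
c=\max\Big\{1-e^{-\eta(u-1)},\ \max_i\frac{1-\pi_i}{\pi_i}(e^\eta-1)\Big\}\in(0,1).
$$
Draw each of these ballots independently with its rate. The newly drawn ballots form a list $y$ of payoffs
$$
y_i=\frac{1-\pi_i}{\pi_i}\big(1-e^{-\eta(x_i-1)}\big).
$$
Let $t=\eta\sum(x_i-1)$, summed over all ballots drawn in rounds $1,\dots,j$. Output *Correct* if $S_{j-1}R_t(y,-c)\ge1/\alpha$. Otherwise continue with $S_j=S_{j-1}e^t\sigma(y)$, where $S_0=1$.

With a common rate $\pi\to0$ and $\eta=\lambda\pi$, the statistic of a fixed sample tends to that of Definition 4. By Lemma 2, the audit stops whenever its own product $S_j$ reaches $1/\alpha$.

**Theorem 5.** *If the mean value of all ballots is at most 1, Bernoulli NEWPORT outputs Correct with probability at most $\alpha$. The rates and $\eta$ may depend on the earlier rounds.*

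The proof assigns payoffs to the ballots that were not drawn. These cannot be observed, but the next lemma shows that a lower bound on their product is enough.

**Lemma 6.** *Let $w$ and $h$ be lists with entries greater than $-1$, and let $w$ have a negative entry. If $\sigma(h)\ge e^t$, then $R_t(w)\le R(w,h)$.*

*Proof.* Appendix A. ∎

*Proof of Theorem 5.* Condition on the earlier rounds. For each remaining ballot, let $Y_i=y_i$ if it is drawn in round $j$, and let $Y_i=e^{-\eta(x_i-1)}-1$ otherwise. These variables are independent, have mean zero and are at least $-c$.

Let $h$ list the payoffs of the ballots that remain undrawn after the round. Since $\sum(x_i-1)\le0$ over all ballots,
$$
\sigma(h)=\exp\Big(-\eta\sum_{i\text{ undrawn}}(x_i-1)\Big)\ge e^t.
$$
Define $M_j$ as in Theorem 2, and put $\beta=M_{j-1}$. If the audit stops, Lemma 6 gives $\beta R(y,h,-c)\ge1$, so $\varphi_\beta(y,h)=1$. If it does not, then $M_j=\beta e^t\sigma(y)$ is less than 1 by Lemma 2, and is at most $\beta\sigma(y,h)$.

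In both cases $M_j\le\varphi_\beta(Y)$. Lemma 4 gives $\mathbb EM_j\le\mathbb EM_{j-1}$, and we conclude as in Theorem 2. ∎

## 5 Audit workload

In the setting of Theorem 4, a first round has about $\theta^2V/\delta^2$ ballots, so audits can be compared through $\theta^2$. For NEWPORT, (5) gives $\theta$ directly from the desired stopping probability.

The logarithm of the betting product converges, by the functional central limit theorem, to a Brownian motion with drift $\frac12$ on $[0,\theta^2]$. With $L=\log(1/\alpha)$, the limiting first-round stopping probabilities of the betting audits are therefore
$$
p_{\rm EoR}=\Phi\Big(\frac\theta2-\frac L\theta\Big),\qquad p_{\rm SO}=p_{\rm EoR}+\frac1\alpha\,\Phi\Big(-\frac\theta2-\frac L\theta\Big).
$$

| Risk limit | NEWPORT | SO betting | EoR betting |
|---|---|---|---|
| 0.10 | 6.9 | 9.6 | 14.3 |
| 0.05 | 8.9 | 11.9 | 16.4 |

*Table 1: Limiting first round sizes, in units of $V/\delta^2$, for stopping probability 0.9. All three audits use the bet (4).*

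The savings are thus the same for every assertion in this regime. They do not apply to a comparison audit whose sample contains no value below 1, where $\omega_j=S_j$.

## 6 Conclusion

The tail-ratio method does not depend on ballots having two values. NEWPORT extends the guarantee of PROVIDENCE to every SHANGRLA assertion, keeps the full betting product between rounds, and has an asymptotically optimal first round among audits that never lose to EoR betting.

Our result without replacement uses Bernoulli sampling, so its round sizes are random. We have not treated rounds of fixed size drawn without replacement, and Theorems 3 and 4 are proved only for sampling with replacement.

## References

[1] W. Brannath, M. Posch and P. Bauer. Recursive combination tests. *J. Amer. Statist. Assoc.* 97, 2002.

[2] O. Broadrick, P. L. Vora and F. Zagórski. PROVIDENCE: a flexible round-by-round risk-limiting audit. *USENIX Security*, 2023. arXiv:2210.08717.

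[3] P. Billingsley. *Probability and Measure*, third edition. Wiley, 1995.

[4] H. B. Curry and I. J. Schoenberg. On Pólya frequency functions IV. *J. Analyse Math.* 17, 1966.

[5] L. Fischer and A. Ramdas. Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. *IEEE Trans. Inform. Theory* 72, 2026.

[6] N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14, 2005.

[7] J. L. Kelly. A new interpretation of information rate. *Bell System Tech. J.* 35, 1956.

[8] N. W. Koning and S. van Meer. Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

[9] M. Lindeman, P. B. Stark and V. S. Yates. BRAVO: ballot-polling risk-limiting audits to verify outcomes. *EVT/WOTE*, 2012.

[10] M. J. Marsden. An identity for spline functions with applications to variation-diminishing spline approximation. *J. Approx. Theory* 3, 1970.

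[11] D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

[12] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

[13] H.-H. Müller and H. Schäfer. A general statistical principle for changing a design any time during the course of a trial. *Statist. Med.* 23, 2004.

[14] Nonasymptotic confidence intervals for finite population means using spacings. arXiv:2612.27913.

[15] K. Ottoboni, M. Bernhard, J. A. Halderman, R. L. Rivest and P. B. Stark. Bernoulli ballot polling: a manifest improvement for risk-limiting audits. *Financial Cryptography Workshops*, 2019.

[16] A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: a review. *Statist. Surv.* 8, 2014.

[17] P. B. Stark. Sets of half-average nulls generate risk-limiting audits: SHANGRLA. *Financial Cryptography Workshops*, 2020.

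[18] P. B. Stark. ALPHA: audit that learns from previously hand-audited ballots. *Ann. Appl. Stat.* 17, 2023.

[19] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[20] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv preprint, 2026.

[21] I. Waudby-Smith, P. B. Stark and A. Ramdas. RiLACS: risk limiting audits via confidence sequences. *E-Vote-ID*, 2021.

[22] F. Zagórski, G. McClearn, S. Morin, N. McBurnett and P. L. Vora. Minerva: an efficient risk-limiting ballot polling audit. *USENIX Security*, 2021.

[23] Y. Zhu and J. C. Duchi. Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

## A Proofs

We use two standard facts [16]. A convolution of log-concave densities is log-concave, and so is the distribution function of a log-concave density. In particular, $W(w)$ has a log-concave density whenever $w$ has a nonzero entry. Below, $E$ and $E'$ are further independent exponential variables of mean 1.

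### Proof of Lemma 2

For $x>-1$ and bounded measurable $g$, a change of variable gives
$$
\mathbb E\,g(x^*E)=(1+x)\,\mathbb E\big[e^{-xE}g(xE)\big].
$$
Applying this to each entry of $v$,
$$
Q_t\big((v,s)^*\big)=e^t\sigma(v)\,\mathbb E\big[e^{-Z}\,\mathbf 1\{Z+s^*E\le0\}\big].
$$
To obtain (2), it remains to check that for every real $z$,
$$
e^{-z}\Pr[z+s^*E\le0]-\Pr[z+sE\le0]=(e^{-z}-1)^+.
$$
This is clear for $s=0$. For $s\ne0$ we have $1/s^*=1/s+1$, and there are two cases.

- Let $s<0$. The left side is $e^{-z}-1$ for $z\le0$. For $z>0$ it is $e^{-z}e^{z/s^*}-e^{z/s}=0$.
- Let $s>0$. The left side is 0 for $z>0$. For $z\le0$ it is $e^{-z}(1-e^{z/s^*})-(1-e^{z/s})=e^{-z}-1$.

Now divide (2) by $Q_t(v,s)$, which is positive if the list has a negative entry. The result is at least $e^t\sigma(v)$. It is nondecreasing in $s$, because $Q_t(v,s)$ is nonincreasing in $s$. By symmetry, any entry can play the role of $s$. ∎

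### Proof of Lemma 1

(a) The payoffs are $b=(p_a-p_0)/p_0$ and $-\lambda$. Since $1+b=p_a/p_0$ and $1-\lambda=(1-p_a)/(1-p_0)$, the product $S_j$ is the likelihood ratio.

If a round has $k=0$ votes for the winner, both tails equal 1. Otherwise, let $\Gamma$ and $\Gamma'$ be independent sums of $k$ and $n-k+1$ unit exponentials. Then
$$
Q(y,-\lambda)=\Pr\Big[\frac{\Gamma}{\Gamma'}\le\frac{p_0}{1-p_0}\Big],\qquad
Q\big((y,-\lambda)^*\big)=\Pr\Big[\frac{\Gamma}{\Gamma'}\le\frac{p_a}{1-p_a}\Big].
$$
The variable $\Gamma/(\Gamma+\Gamma')$ has the law of the $k$th smallest of $n$ uniform variables. So these are the two binomial tails in (1).

(b) If the single payoff is nonnegative, (2) gives $\omega_j=S_j$. If it is negative, then $\omega_j=S_{j-1}>S_j$. Since the audit has not yet stopped, $S_{j-1}<1/\alpha$ by Lemma 2, and neither audit stops. ∎

### Proof of Lemma 3

(a) Choose any $a_0\in(0,1)$ and $b_{n+1}>0$. For all $0\le k\le n$,
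$$
T_k=Q(s_k,-a_k),\qquad T_{k+1}=Q(s_k,b_{k+1}),
$$
and the same holds with starred lists. The masses are therefore nonnegative, and they sum to 1. Subtracting the two instances of (2) with $v=s_k$ gives (3).

Summing (3) shows that $\sigma$ has mean 1 under a chain law. Multiplying all $a_i$ and $b_i$ by $\zeta\in(0,1]$ leaves the $T_k$ unchanged. So every chain law satisfies
$$
\mathbb E\prod_i(1+\zeta Y_i)=1\qquad(0<\zeta\le1). \tag{6}
$$

(b) We induct on $n$, the case $n=0$ being trivial. Take a chain law on $n$ coordinates, labeled in the order in which they are raised. Adjoin an independent mean-zero coordinate with values $-a$ and $b$. It suffices to show that the resulting law is a mixture of chain laws.

For $0\le\ell\le n$, let $C_\ell$ be the chain law that raises the new coordinate just after the first $\ell$ old ones. Its states are
$$
(s_0,-a),\dots,(s_\ell,-a),\ (s_\ell,b),\dots,(s_n,b).
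$$
Let $K$ be the index for which the old coordinates equal $s_K$. By the definition of a chain law, for $1\le k\le n$,
$$
C_\ell[K\ge k]=\begin{cases}Q(w_k,-a)&\text{if }\ell\ge k,\\ Q(w_k,b)&\text{if }\ell<k.\end{cases} \tag{7}
$$

*Step 1: the mixing weights.* Let $f_k$ be the density of $W(w_k)$. It is positive everywhere, since $w_k$ has entries of both signs. Put
$$
A_k=T_k-Q(w_k,b)=\int_{-\infty}^0e^{z/b}f_k(z)\,dz,
$$
$$
B_k=Q(w_k,-a)-T_k=\int_0^\infty e^{-z/a}f_k(z)\,dz,
$$
and let $F_k=A_k/(A_k+B_k)\in(0,1)$.

We claim that $F_k\ge F_{k+1}$ for $1\le k<n$. Let $g$ be the log-concave density of $W(s_k)$. Then
$$
f_k(z)=\mathbb E\,g(z+a_kE),\qquad f_{k+1}(z)=\mathbb E\,g(z-b_{k+1}E').
$$
For $z<z'$ and $q'\le0\le q$, log-concavity gives
$$
g(z+q)\,g(z'+q')\ge g(z+q')\,g(z'+q).
$$
Taking $q=a_kE$ and $q'=-b_{k+1}E'$, and averaging, we get
$$
f_k(z)f_{k+1}(z')\ge f_{k+1}(z)f_k(z').
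$$
Multiply by $e^{z/b}e^{-z'/a}$ and integrate over $z<0<z'$. This gives $A_kB_{k+1}\ge A_{k+1}B_k$, which proves the claim.

We may therefore choose a random $\ell\in\{0,\dots,n\}$ with $\Pr[\ell\ge k]=F_k$ for $1\le k\le n$. Let $\mu$ be the resulting mixture of the $C_\ell$.

*Step 2: the old coordinates.* By (7),
$$
\mu[K\ge k]=F_k\,Q(w_k,-a)+(1-F_k)\,Q(w_k,b)=T_k.
$$
So under $\mu$ the old coordinates have the original chain law.

*Step 3: the new coordinate.* Let $m_k=\mathbb E_\mu[Y_{n+1}\mathbf 1\{K=k\}]$. Identity (6) holds under $\mu$ for all $n+1$ coordinates, and by Step 2 it also holds for the first $n$. Subtracting and dividing by $\zeta$,
$$
\sum_{k=0}^n m_k\prod_{i\le k}(1+\zeta b_i)\prod_{i>k}(1-\zeta a_i)=0.
$$
This holds for $0<\zeta\le1$, and hence as a polynomial identity.

Suppose that $k$ is the least index with $m_k\ne0$. If $k=n$, the identity fails at once. If $k<n$, divide by $\prod_{i\le k}(1+\zeta b_i)$ and set $\zeta=-1/b_{k+1}$. All later terms vanish, leaving
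$$
m_k\prod_{i>k}(1+a_i/b_{k+1})=0,
$$
a contradiction.

So every $m_k$ is zero, and the new coordinate has conditional mean zero given the old ones. There is only one mean-zero law on $\{-a,b\}$. The new coordinate therefore has that law and is independent of the others, as required. ∎

### Proof of Theorem 3

The first inequality is Theorem 2. For the second, put $d=\lambda(u-1)$. Let $R^+(y)=R(y,d)$ if $y$ has a negative entry, and let $R^+(y)=\sigma(y)$ otherwise. Then $R^+\ge\sigma$ by Lemma 2. Define $\varphi^+_\beta$ as in Lemma 4, with $R^+(y)$ in place of $R(y,-c)$.

We show that $\mathbb E\varphi_\beta^+\ge\beta$ for $0<\beta<1$. The payoffs have mean zero, so as in Lemma 4 it suffices to consider a chain law, now with all $b_i\le d$.

Let $k\in\{0,\dots,n+1\}$ be the least index such that the audit stops at all of $s_k,\dots,s_n$. If $k=0$, the expectation is 1. Otherwise the audit does not stop at $s_{k-1}$, so for $i<k$,
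$$
\beta\sigma(s_i)\le\beta\sigma(s_{k-1})\le\beta R^+(s_{k-1})<1.
$$
Thus $\varphi_\beta^+(s_i)\ge\beta\sigma(s_i)$ for $i<k$, and (3) gives
$$
\mathbb E\varphi_\beta^+\ge\beta+(T_k-\beta T_k^*).
$$
The last term is zero if $k=n+1$. For $k\le n$ it is positive, because
$$
\frac{T_k^*}{T_k}=R(s_{k-1},b_k)\le R(s_{k-1},d)<\frac1\beta.
$$

Define $M_j$ for NEWPORT$^+$ as in Theorem 2. Since $R^+\ge\sigma$, we have $M_j<1$ until the audit stops. So $0\le M_j\le1$ and $\mathbb EM_j\ge\alpha$ for all $j$.

By strict Jensen's inequality, $\mathbb E\log(1+\lambda(X-1))<0$. The rounds partition one sequence of independent draws, so the strong law gives $S_j\to0$ almost surely on the event that the audit never stops. Hence $M_j$ converges to the indicator of stopping, and bounded convergence completes the proof. ∎

### Proof of Theorem 4

Put $r(z)=\Phi(\theta-z)/\Phi(-z)$. This is the conditional mean of $e^{\theta N-\theta^2/2}$ given $N\ge z$, for a standard normal $N$. It is therefore continuous and strictly increasing, from 1 to $\infty$.

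Let $z_0$ solve $r(z_0)=1/\alpha$. Equation (5) is equivalent to $p=\Phi(\theta-z_0)$, and then $\Phi(-z_0)=\alpha p$. Also,
$$
\kappa:=e^{\theta z_0-\theta^2/2}<r(z_0)=1/\alpha.
$$

(a) The payoff $Y=\lambda(X-1)$ satisfies $|Y|\le\varepsilon:=\lambda\max(1,u-1)$, and $\varepsilon\to0$. By (4),
$$
\mathbb EY=\mathbb E\frac{Y^2}{1+Y}=(1+O(\varepsilon))\,\mathbb EY^2.
$$
Thus $\delta\sim\lambda V$, and both $n\mathbb EY$ and $n\mathbb EY^2$ tend to $\theta^2$. In particular, $n\to\infty$ and $n(\mathbb EY)^2\to0$.

By the Lindeberg theorem [3], $G=\theta^{-1}\sum_iY_i$ converges in law to $N(\theta,1)$. Moreover, $\sum_iY_i^2\to\theta^2$ in probability, since its variance is at most $\varepsilon^2n\mathbb EY^2$.

Let $w=(Y_1,\dots,Y_n,-\lambda)$. Its entries sum to $\theta G+o(1)$. Since $w_i^*=w_i-w_i^2+O(\varepsilon w_i^2)$, the entries of $w^*$ sum to $\theta G-\theta^2+o_P(1)$. In both lists, all entries are $O(\varepsilon)$ and the sum of squares is $\theta^2+o_P(1)$.

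Condition on the sample, and apply the Berry–Esseen theorem for independent summands [19] to the exponential weights. This gives
$$
Q(w)=\Phi(-G)+o_P(1),\qquad Q(w^*)=\Phi(\theta-G)+o_P(1).
$$
Since $G$ is tight, $\omega_1=r(G)+o_P(1)$. So $\Pr[\omega_1\ge1/\alpha]\to\Phi(\theta-z_0)=p$.

(b) Let $P$ be the law of $X$, and define $P_0(x)=P(x)/(1+\lambda(x-1))$. By (4), $P_0$ is a probability distribution with mean 1. The betting product is the likelihood ratio of $P$ to $P_0$.

Let $D$ be the event that the competing audit stops in the first round. Consider the strategy that uses rounds of size one afterwards. Outside $D$ we have $S_1<1/\alpha$.

Under $P$, the product tends to infinity almost surely. When it first reaches $1/\alpha$ after round 1, it is at most $(1+\varepsilon)/\alpha$. By change of measure, its conditional probability under $P_0$ of reaching $1/\alpha$ is at least $\alpha S_1/(1+\varepsilon)$. The competing audit must stop by then, so its risk limit implies
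$$
\alpha\ge P_0(D)+\frac{\alpha}{1+\varepsilon}\,\mathbb E_{P_0}[S_1\mathbf 1_{D^c}]
=P_0(D)+\frac{\alpha\,(1-P(D))}{1+\varepsilon}.
$$
Hence $P_0(D)\le\alpha P(D)+\varepsilon$. It follows that
$$
(1-\kappa\alpha)P(D)-\kappa\varepsilon\le P(D)-\kappa P_0(D)\le\mathbb E_P\,(1-\kappa/S_1)^+.
$$
Under $P$ we have $\log S_1=\theta G-\theta^2/2+o_P(1)$. The integrand on the right is bounded and continuous in $\log S_1$, so the right side tends to
$$
\Phi(\theta-z_0)-\kappa\,\Phi(-z_0)=(1-\kappa\alpha)\,p.
$$
Dividing by $1-\kappa\alpha>0$ gives $\limsup P(D)\le p$. ∎

### Proof of Lemma 6

Append the entry $e^t/\sigma(h)-1\in(-1,0]$ to $h$. By Lemma 2, this cannot increase $R(w,h)$. So we may assume that $\sigma(h)=e^t$.

Let $Z=t+W(w)$, and let $\xi=t-W(h)$ use independent exponential weights. Then $\mathbb Ee^\xi=1$, and $W(w,h)$ is distributed as $Z-\xi$.

The distribution function $F$ of $Z$ is log-concave. It is positive on the whole line, because $w$ has a negative entry. Put
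$$
H(s)=\mathbb E\,(e^{s-Z}-1)^+=e^s\int_{-\infty}^se^{-z}F(z)\,dz,\qquad \rho=\frac{H(0)}{F(0)}.
$$
Applying (2) with last entry 0,
$$
R_t(w)=e^t\sigma(w)(1+\rho),\qquad R(w,h)=e^t\sigma(w)\Big(1+\frac{\mathbb EH(\xi)}{\mathbb EF(\xi)}\Big).
$$
Since $\mathbb Ee^\xi=1$, it suffices to find a constant $C$ such that
$$
H(s)-\rho F(s)\ge C(e^s-1)\qquad\text{for all }s. \tag{8}
$$

Let $\gamma$ be the right derivative of $\log F$, which is nonincreasing. We have $F(z)\le F(0)e^{\gamma(0)z}$. So if $\gamma(0)>1$, then $\rho\le1/(\gamma(0)-1)$. In every case, $1+\rho-\rho\gamma(0)\ge0$. Put
$$
J(s)=F(s)\big(1+\rho-\rho\gamma(s)\big),\qquad C=J(0)\ge0.
$$
Both factors of $J$ are nondecreasing. The first is positive, and the second is nonnegative at 0. Hence $J(s)\ge C$ for $s>0$, and $J(s)\le C$ for $s<0$.

The function
$$
\chi(s)=e^{-s}\big(H(s)-\rho F(s)+C\big)-C
$$
is locally absolutely continuous. It satisfies $\chi(0)=0$, and $\chi'(s)=e^{-s}(J(s)-C)$ almost everywhere. Therefore $\chi\ge0$, which is (8). ∎
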